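\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ic}{\mathbin{\square}}

\title{On the belief martingales of Dynkin games\\ with incomplete information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gr\"un represented the value of a Dynkin game with one informed player as an infimum over belief martingales. We ask how this infimum depends on the class of martingales. Our payoffs are bounded Lipschitz functions of a diffusion, ordered at the terminal time but not necessarily before. We show that continuity of the belief amounts to an obligation to give notice before stopping. Games with notice have a value. As the notice period vanishes, it converges to the solution of Gr\"un's obstacle problem with the two obstacles applied in the opposite order. The infimum over continuous martingales is the smaller of this limit and the informed player's payoff for stopping at once, and it can exceed the original value. For ordered payoffs it does not, and we find the sharp order of the cost of a speed limit on the belief. Finally, for ordered payoffs, if the scenario is only required to be independent of the Brownian motion, the infimum is the value of a game with undetectable foresight. This can be strictly below the original value.
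\end{abstract}

\section{Introduction}

A Dynkin game with incomplete information is a zero-sum stopping game whose payoffs depend on a diffusion, which both players observe, and on a scenario, which only the minimizing player knows. Gr\"un \cite{G} characterized its value by a double obstacle problem with a convexity constraint. In the tradition of Aumann and Maschler \cite{AM} and of Cardaliaguet and Rainer \cite{CR} she also gave a second description. The informed player selects a martingale of public beliefs, an ordinary Dynkin game is played along it, and the value is the infimum over all selections.

Two side remarks of \cite{G} are our starting point. In her introduction Gr\"un observes that an approach by reflected BSDEs would need continuous belief martingales, and she sets this aside as too strong a restriction. In her Remark 3.4 she writes the obstacle problem in a second form, with the two obstacles applied in the opposite order. The forms agree because her obstacles are ordered. We ask what the infimum computes when the class of martingales is changed, and in particular what continuity costs the informed player.

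The two remarks turn out to concern the same thing. To see this we keep the assumptions of \cite{G} but allow the obstacles to cross before the terminal time. The first form of the equation still describes the game, and it corresponds to beliefs that may jump. The second form describes the limit of games in which the informed player must give a short notice, during which his opponent can still stop. Wherever the expected obstacles are ordered, its solution is exactly the infimum over continuous beliefs. The reason is that a continuous belief cannot reach a point at which the uninformed player would like to preempt without giving him the opportunity to do so.

Continuity can therefore have a positive cost, but only if the scenarios disagree on whether it is better to stop first or second. In particular it is free for ordered payoffs. If moreover the quadratic variation of the belief may grow at rate at most $n$, the additional cost is $O(n^{-1/2})$. It is $O(n^{-1})$ for ordered payoffs with a smooth upper obstacle. Both orders are attained.

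The class can also be too large. Definition 6.1 of \cite{G} asks that the terminal belief be independent of the Brownian motion. This still lets the informed player use the future of the path, with the scenario as a key that hides it. For ordered payoffs we identify the resulting infimum, taken over general filtrations, as the value of a game with undetectable foresight. An example on the canonical space shows that \cite[Theorem 6.4]{G} fails if the definition is read literally. We prove the representation under the stronger condition that the driving process remains a Brownian motion when the scenario is known.

Dynkin games without an order condition were solved under complete information by Touzi and Vieille \cite{TV} and, in general, by Laraki and Solan \cite{LS}; see also Christensen and Lindensj\"o \cite{CL}. The general theory under asymmetric information of De Angelis, Merkulov and Palczewski \cite{DMP} and De Angelis, Palczewski and Smith \cite{DPS} assumes ordered payoffs. Gensbittel and Rainer \cite{GR} imitate the jumps of a belief by fast Brownian martingales in games with a running payoff, where this costs nothing. We use their idea in Section 7.3. The right to respond to a call is familiar from convertible bonds: see S\^irbu and Shreve \cite{SS}, and Harris and Raviv \cite{HR} for calls as signals. Insiders who leave the law of the observations unchanged appear in Back \cite{Back}. A stopping game with unrestricted use of foresight was recently solved by De Angelis, Hobson and Palczewski \cite{DHP}. We know of no earlier work that links continuous beliefs to notice, or the independence condition to foresight.

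Our tools are backward schemes with convexification, as in \cite{G2,BFR}, the convergence method of Barles and Souganidis \cite{BS}, and a grid version of the minimax argument of \cite{TV,DMP}. No result of \cite{G} is used in the proofs. References to \cite{G} follow the numbering of its arXiv version.

\section{Description of the games}

\subsection{Setup and standing assumptions}

The games start at a time $t\in[0,T)$. Let $B$ be a $d$-dimensional Brownian motion on $[t,T]$ with $B_t=0$, let $(\cH_s)$ be its augmented filtration, and let $X=X^{t,x}$ solve
\[
dX_s=b(s,X_s)\,ds+a(s,X_s)\,dB_s,\qquad X_t=x .
\]
We write $\cL w=\frac12\operatorname{tr}(aa^*D_x^2w)+b\cdot D_xw$. The scenario $\theta\in\{1,\dots,I\}$ is independent of $B$ and has law $p$ in the simplex $\Delta(I)$, whose vertices are $e_1,\dots,e_I$. Only Player 1 knows $\theta$. If he stops at $\tau$ and Player 2 stops at $\sigma$, then in scenario $i$ he pays
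\begin{equation}\label{pay}
\Pi_i(\tau,\sigma)=f_i(\sigma,X_\sigma)1_{\sigma<\tau}+h_i(\tau,X_\tau)1_{\tau\le\sigma,\,\tau<T}+g_i(X_T)1_{\tau=\sigma=T}.
\end{equation}
Inequalities between vectors are meant coordinatewise. The following is assumed everywhere.

\medskip
\noindent{\bf Assumption (A)}
\begin{itemize}
\item[(i)] The coefficients $a$ and $b$ are bounded and Lipschitz in $(t,x)$.
\item[(ii)] The payoffs $f,h:[0,T]\times\R^d\to\R^I$ and $g:\R^d\to\R^I$ are bounded and Lipschitz, and $f(T,\cdot)\le g\le h(T,\cdot)$.
\end{itemize}

We call the payoffs \emph{ordered} if $f\le h$ on all of $[0,T]\times\R^d$, as in \cite{G}. For $q\in\R^I_+$ we put
\[
F=\langle q,f(t,x)\rangle,\quad H=\langle q,h(t,x)\rangle,\quad G=\langle q,g(x)\rangle,\quad \bar H=F\vee H .
\]
Functions on $\Delta(I)$ are extended to $\R^I_+$ by positive homogeneity, so that convex functions become sublinear. The supremum norm on $\Delta(I)$ is $\|\cdot\|$. The letter $C$ denotes constants that depend only on $T,d,I$ and the constants in (A).

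We shall often use the following standard estimate. If $\rho$ is a stopping time of a filtration in which $B$ is a Brownian motion, and $\Lambda\ge0$ is known at time $\rho$, then
\begin{equation}\label{osc}
\E\Big[\sup_{\rho\le s\le(\rho+\Lambda)\wedge T}|X_s-X_\rho|\Big]\le C\,\E\big[\sqrt\Lambda\big].
\end{equation}

\subsection{Random stopping times, notice and foresight}

A randomized stopping time is a measurable function $\mu(u,B)\in[t,T]$ of $u\in[0,1]$ and of the path, which is an $(\cH_s)$-stopping time for each $u$. Each player draws his own $u$ uniformly and independently of everything else.

In the \emph{original game} Player 1 chooses randomized stopping times $\mu=(\mu_1,\dots,\mu_I)$ and Player 2 chooses a randomized stopping time $\nu$. Its lower and upper values are
\[
V^-(t,x,p)=\sup_\nu\inf_\mu\E[\Pi_\theta(\mu_\theta,\nu)],\qquad
V^+(t,x,p)=\inf_\mu\sup_\nu\E[\Pi_\theta(\mu_\theta,\nu)].
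\]

\begin{defi}
Let $\delta>0$ and $s^\delta=(s+\delta)\wedge T$. In the \emph{game with notice $\delta$}, Player 2 chooses, besides $\nu$, a measurable reaction rule $\rho(u,s,B)$. For each $(u,s)$ this is a stopping time with values in $[s,s^\delta]\cup\{\infty\}$. With $\rho=\rho(u,\tau,B)$, the term $h_i(\tau,X_\tau)$ in \eqref{pay} is replaced by
\[
f_i(\rho,X_\rho)1_{\rho<\infty}+h_i(\tau^\delta,X_{\tau^\delta})1_{\rho=\infty}.
\]
The lower and upper values are denoted by $V_\delta^\pm$.
\end{defi}

Thus Player 1 announces at $\tau$ that he will stop at $\tau^\delta$, and Player 2 may stop in between.

\begin{defi}
A \emph{strategy with foresight} is a family of measurable functions $\mu_i(u,B)\in[t,T]$, which need not be stopping times. It is \emph{undetectable} if $\PP[\mu_\theta\le s\,|\,B]$ is $\cH_s$-measurable for every $s$. We denote by $V_*^\pm$ the lower and upper values of the game \eqref{pay} when Player 1 may use all undetectable strategies. We denote by $V_{\rm pr}$ the upper value when he may use all strategies with foresight.
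\end{defi}

To an observer who sees $B$ and $\mu_\theta$ but not $\theta$, an undetectable strategy looks like a randomized stopping time.

\subsection{An example}\label{sec:ex}

Let $T=2$, $I=2$, $t=0$ and $p=(\frac13,\frac23)$. For an arbitrary diffusion take
\[
f=(0,0),\qquad h(s)=(|1-s|-1,\;1),\qquad g=(0,\tfrac12).
\]
These payoffs are ordered at times $0$ and $2$. In between, Player 1 gains from stopping first in scenario 1 but not in scenario 2.

The original game has value $0$. Player 2 secures $0$ by stopping at once. Player 1 can stop at time $1$ in scenario 1 and wait until $T$ in scenario 2. Player 2 then receives $0$ if he stops before time $1$, and at most $-\frac13+\frac23\cdot\frac12=0$ otherwise.

With any notice $\delta\in(0,1]$ the value is $\frac16$. Suppose that Player 2 never stops on his own and answers a notice by stopping with probability $\frac12$. He receives at least $-\frac12$ in scenario 1 and exactly $\frac12$ in scenario 2, hence at least $\frac16$. Conversely, let Player 1 give notice at time $1-\delta$, surely in scenario 1 and with probability $\frac12$ in scenario 2. After a notice the scenarios are equally likely, so every reaction yields $0$. With the remaining probability $\frac13$ Player 2 receives at most $\frac12$.

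The notice forces Player 1 to pool the two scenarios. Its effect is not captured by replacing each $h_i$ with $f_i\vee h_i$, which would give the value $\frac13$.

\section{Values of the games}

For an upper obstacle $K(t,x,p)$ we consider the equation
\begin{equation}\label{pde}
\max\Big\{\max\big\{\min\{-(\partial_t+\cL)w,\;w-F\},\;w-K\big\},\;-\lambda_{\min}(D_p^2w)\Big\}=0
\end{equation}
with terminal condition $w(T,\cdot)=G$. For $K=H$ this is equation (3.5) of \cite{G}. Her second form (3.6) is
\begin{equation}\label{pde2}
\max\Big\{\min\big\{\max\{-(\partial_t+\cL)w,\;w-H\},\;w-F\big\},\;-\lambda_{\min}(D_p^2w)\Big\}=0 .
\end{equation}
Since $\min$ distributes over $\max$, equation \eqref{pde2} is \eqref{pde} with $K=\bar H$. We impose the equation on each face of the simplex.

\begin{defi}\label{def:visc}
Let $w$ be continuous. Consider all faces $\Sigma$ of $\Delta(I)$, including $\Delta(I)$ and its vertices, and all smooth $\phi$ on $(0,T)\times\R^d\times\Sigma$ that touch $w$ at a point whose $p$-coordinate lies in the relative interior of $\Sigma$. Hessians in $p$ are taken along $\Sigma$.
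\begin{itemize}
\item[(i)] $w$ is a \emph{subsolution} of \eqref{pde} if at each contact from above $D_p^2\phi\ge0$ and $w\le K$, and $(\partial_t+\cL)\phi\ge0$ whenever $w>F$.
\item[(ii)] $w$ is a \emph{supersolution} of \eqref{pde} if at each contact from below with $D_p^2\phi>0$ and $w<K$ we have $w\ge F$ and $(\partial_t+\cL)\phi\le0$.
\end{itemize}
At a vertex the conditions on $D^2_p\phi$ are void. A \emph{solution} is both.
\end{defi}

A third obstacle describes what Player 2 can obtain after a notice. For $s\le e\le T$ let
\[
\Phi(s,x,q;e)=\sup_{s\le\rho\le e}\E\big[F(\rho,X^{s,x}_\rho,q)1_{\rho<e}+\bar H(e,X^{s,x}_e,q)1_{\rho=e}\big],
\]
where $\rho$ runs over stopping times, and put $H_\delta(s,x,q)=\Phi(s,x,q;s^\delta)$. The function $\Phi$ is sublinear and Lipschitz in $q$. For $q\in\Delta(I)$ it is Lipschitz in $x$, it dominates $F$, and $|\Phi(s,x,q;e)-\bar H(s,x,q)|\le C\sqrt{e-s}$ by \eqref{osc}. The dynamic programming principle for optimal stopping then shows that $\Phi$ is $\frac12$-H\"older in $s$ and in $e$. In particular
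\begin{equation}\label{Hd}
\|H_\delta(s,x,\cdot)-\bar H(s,x,\cdot)\|\le C\sqrt\delta .
\end{equation}

From now on $K$ is one of $H$, $\bar H$, $H_\delta$. Each of them is sublinear and Lipschitz in $q$ and satisfies $K(T,\cdot)\ge G$. On the simplex each is Lipschitz in $x$ and $\frac12$-H\"older in time. The constants do not depend on $\delta$.

\begin{thm}\label{thm:value}
Under \textup{(A)}, equation \eqref{pde} has a unique bounded and uniformly continuous solution $U^K$ with $U^K(T,\cdot)=G$. The original game and the games with notice have values
\[
V:=V^\pm=U^H,\qquad V_\delta:=V_\delta^\pm=U^{H_\delta}.
\]
The solution $\bar V:=U^{\bar H}$ of \eqref{pde2} satisfies $|V_\delta-\bar V|\le C\sqrt\delta$.
\end{thm}

Uniqueness comes from the following comparison result, which is proved in the appendix.

\begin{prop}\label{prop:comp}
Let $w_1$ be a subsolution and $w_2$ a supersolution of \eqref{pde}, both bounded and uniformly continuous. If $w_1\le w_2$ at time $T$, then $w_1\le w_2$ everywhere.
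\end{prop}

\section{Alternative representations}

\subsection{Classes of belief martingales}

\begin{defi}
A \emph{belief system} at $(t,p)$ is a probability space with a filtration $(\cF_s)_{s\in[t,T]}$ satisfying the usual conditions, an $(\cF_s)$-Brownian motion $B$, and a random variable $\theta$ of law $p$ that is independent of $B$. Its \emph{belief} is the c\`adl\`ag martingale $\bp_s=\E[e_\theta|\cF_s]$. We define classes $\cP^*\supset\cP\supset\cP^c\supset\cP^n$ as follows.
\begin{itemize}
\item[(i)] $\cP^*$ consists of all belief systems.
\item[(ii)] In $\cP$, the process $B$ is also a Brownian motion for $(\cF_s\vee\sigma(\theta))$.
\item[(iii)] In $\cP^c$, moreover, $\bp$ is continuous and $\bp_t=p$.
\item[(iv)] In $\cP^n$, where $n\ge1$, moreover $\sum_id\langle\bp^i\rangle_s\le n\,ds$.
\end{itemize}
\end{defi}

\begin{rem}
Definition 6.1 of \cite{G} describes the systems of $\cP^*$ in which $\bp_T=e_\theta$ and the filtration is generated by $(B,\bp)$. We do not require $\bp_T=e_\theta$. In $\cP^*$ and $\cP$ this can be arranged by adding $\theta$ to $\cF_T$, which changes no payoff.
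\end{rem}

For stopping times $\tau,\sigma$ of a belief system we set
\begin{align*}
J^K(\tau,\sigma)=\E\big[&F(\sigma,X_\sigma,\bp_\sigma)1_{\sigma<\tau}+K(\tau,X_\tau,\bp_\tau)1_{\tau\le\sigma,\,\tau<T}\\
&+G(X_T,\bp_T)1_{\tau=\sigma=T}\big].
\end{align*}
The payoff of the auxiliary game of \cite{G} is $J^H(\tau,\sigma)=\E[\Pi_\theta(\tau,\sigma)]$. For a class $\mathcal Q$ of belief systems let
\[
W^-(\mathcal Q)=\inf_{\mathcal Q}\,\sup_\sigma\,\inf_\tau J^H(\tau,\sigma),\qquad
W^+(\mathcal Q)=\inf_{\mathcal Q}\,\inf_\tau\,\sup_\sigma J^H(\tau,\sigma).
\]
Clearly $W^-\le W^+$. We suppress the argument $(t,x,p)$.

\subsection{Representation theorems}

\begin{thm}\label{thm:cont}
Under \textup{(A)},
\[
W^\pm(\cP)=V\qquad\text{and}\qquad W^\pm(\cP^c)=\bar V\wedge H .
\]
In particular $W^\pm(\cP^c)=\lim_{\delta\downarrow0}V_\delta$ at every point where $F\le H$. If at each point of $[0,T]\times\R^d$ either $f\le h$ or $f\ge h$, then $W^\pm(\cP^c)=V$.
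\end{thm}

The last condition holds for ordered payoffs, and it always holds for $I=1$. It cannot be dropped: in the example of Section \ref{sec:ex} we have $W^\pm(\cP)=0$ and $W^\pm(\cP^c)=\frac16$.

\begin{thm}\label{thm:speed}
Under \textup{(A)},
\[
0\le W^\pm(\cP^n)-\bar V\wedge H\le \frac{C}{\sqrt n}.
\]
If the payoffs are ordered and $h$ is of class $C^{1,2}$ with bounded derivatives, then
\[
0\le W^\pm(\cP^n)-V\le\frac1n\max_i\sup\big((\partial_t+\cL)h_i\big)^+ .
\]
In each of the two cases the order in $n$ is attained by a game with ordered payoffs. In these games the infimum over $\cP^c$ is not attained.
\end{thm}

\begin{thm}\label{thm:fore}
Assume \textup{(A)} and let the payoffs be ordered.
\begin{itemize}
\item[(i)] The game with undetectable foresight has a value $V_*:=V_*^\pm$, and $W^\pm(\cP^*)=V_*$.
\item[(ii)] Add a scenario $0$ with $f_0=h_0=g_0=0$, and let $p^\varepsilon=(1-\varepsilon,\varepsilon p)$. Then $V(t,x,p^\varepsilon)/\varepsilon=V(t,x,p)$, whereas
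\[
\lim_{\varepsilon\downarrow0}V_*(t,x,p^\varepsilon)/\varepsilon=V_{\rm pr}(t,x,p).
\]
\item[(iii)] There is a game with $I=2$ and a system satisfying \cite[Definition 6.1]{G} for which $\inf_\tau\sup_\sigma J^H(\tau,\sigma)<V$.
\end{itemize}
\end{thm}

By (ii), a likely scenario in which nothing is at stake gives enough cover for almost full use of the future.

\section{Dynamic programming}

\subsection{Two schemes and their regularity}

For continuous sublinear functions $K,w$ on $\R^I_+$ let
\[
(K\ic w)(q)=\min_{0\le z\le q}\{K(z)+w(q-z)\}.
\]
Here $z$ is the part of the mass $q$ that stops. The function $K\ic w$ is the largest sublinear function below $K\wedge w$. If $K$ and $w$ both change by at most $\varepsilon$ in $\|\cdot\|$, then so does $K\ic w$. If both are $C$-Lipschitz for the $\ell^1$-norm, then so is $K\ic w$. To see this, split each coordinate of a second point $q'$ in the same proportions as that of $q$ (compare Laraki \cite{La}).

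The operator $\cO_{t,x}w=K(t,x,\cdot)\ic(F(t,x,\cdot)\vee w)$ is idempotent. Indeed, $\cO w\le F\vee w$ gives $\cO\cO w\le\cO w$. The reverse inequality holds because $\cO w$ is a sublinear function below $K\wedge(F\vee\cO w)$. By (A) we also have $\cO_{T,x}G(x,\cdot)=G(x,\cdot)$.

Let $\pi=\{t_0<\dots<t_N=T\}$ be a grid of mesh $|\pi|$. A subscript $k$ indicates evaluation at $t_k$, and $P_kw(x,q)=\E[w(X^{t_k,x}_{t_{k+1}},q)]$. We define $v_N^\pm=G$ and
\begin{equation}\label{scheme}
v_k^-=K_k\ic\big(F_k\vee P_kv^-_{k+1}\big),\qquad
v_k^+=K_k\ic P_k\big(F_{k+1}\vee v^+_{k+1}\big).
\end{equation}
In the first scheme Player 2 moves just after Player 1, and in the second just before.

\begin{lem}\label{lem:reg}
The functions $v_k^\pm$ are sublinear and $C$-Lipschitz in $q$. For $k\le l$,
\[
\|v_k^\pm(x,\cdot)-v_l^\pm(y,\cdot)\|\le C\big(|x-y|+\sqrt{t_l-t_k+|\pi|}\big).
\]
Moreover $v_k^-\le v_k^++C\sqrt{|\pi|}$ on $\R^d\times\Delta(I)$.
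\end{lem}

\begin{proof}
Write $v$ for either scheme. The claims on $q$ and $x$ follow by backward induction from the properties of $\ic$, since $P_k$ multiplies Lipschitz constants in $x$ by at most $e^{C(t_{k+1}-t_k)}$.

Fix $k<l$, let $X=X^{t_k,x}$ and set
\[
\varepsilon_j=C\,\E\Big[\sqrt{t_l-t_k}+\max_{k\le m\le l}|X_m-x|\;\Big|\;\cH_{t_j}\Big],\qquad k\le j\le l .
\]
For large $C$, the variable $\varepsilon_j$ bounds $\|F_j(X_j,\cdot)-F_k(x,\cdot)\|$ and $\|K_j(X_j,\cdot)-K_k(x,\cdot)\|$, and $\varepsilon_l$ bounds $\|v_l(X_l,\cdot)-v_l(x,\cdot)\|$. Put $w_l=v_l(x,\cdot)$ and $w_j=\cO_{t_k,x}w_l$ for $j<l$. Idempotence gives $w_j=\cO_{t_k,x}w_{j+1}$. Since $(\varepsilon_j)$ is a martingale, backward induction in \eqref{scheme} yields $\|v_j(X_j,\cdot)-w_j\|\le\varepsilon_j$. For $j=k$ this reads
\[
\|v_k(x,\cdot)-\cO_{t_k,x}v_l(x,\cdot)\|\le C\sqrt{t_l-t_k}.
\]
The operators $\cO_{t_k,x}$ and $\cO_{t_l,x}$ differ by at most $C\sqrt{t_l-t_k}$. If $l=N$, the time estimate follows from $\cO_{T,x}G=G$. If $l<N$, it follows by applying the last display to the pairs $(k,l+1)$ and $(l,l+1)$.

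The final claim follows by backward induction from $F_k\le P_kF_{k+1}+C\sqrt{|\pi|}$ and $P_kF_{k+1}\vee P_kv^+_{k+1}\le P_k(F_{k+1}\vee v^+_{k+1})$. The error does not accumulate, because it enters through a maximum.
\end{proof}

In the next two subsections the grid starts at $t_0=t$.

\subsection{A stopping rule for the uninformed player}

For a system in $\cP$, let $\sigma^\pi$ be the first $t_k<T$ at which $F_k\ge P_kv^-_{k+1}$ holds at $(X_k,\bp_{t_k})$. Set $\sigma^\pi=T$ if there is none.

\begin{prop}\label{prop:low}
For every system in $\cP$ and every stopping time $\tau$,
\[
J^K(\tau,\sigma^\pi)\ge v_0^-(x,p)-C\sqrt{|\pi|}.
\]
\end{prop}

\begin{proof}
Let $\mathcal B_k$ be generated by the increments of $B$ on $[t_k,t_{k+1}]$. We first show that every stopping time $\rho$ with values in $[t_k,t_{k+1}]$ satisfies
\begin{equation}\label{orth}
\E[\bp_\rho\,|\,\cF_{t_k}\vee\mathcal B_k]=\bp_{t_k}.
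\end{equation}
Take $A\in\cF_{t_k}$ and a bounded $\mathcal B_k$-measurable $\Psi$. By the definition of $\cP$, the continuous process $M_s=\E[\Psi|\cH_s]$ is a martingale for $(\cF_s)$ and for $(\cF_s\vee\sigma(\theta))$. Hence
\[
\E[1_A\Psi\bp_\rho]=\E[1_AM_\rho\bp_\rho]=\E[1_AM_\rho e_\theta]=\E[1_AM_{t_k}e_\theta]=\E[1_A\Psi\bp_{t_k}],
\]
which is \eqref{orth}.

Write $\sigma^\pi=t_\kappa$, let $t_\ell$ be $\tau$ rounded up to the grid, and put $Y_k=v_k^-(X_k,\bp_{t_k\wedge\tau})$. On the $\cF_{t_k}$-measurable event $\{k<\kappa\wedge\ell\}$ we have
\[
Y_k\le P_kv^-_{k+1}(X_k,\bp_{t_k})\le\E[Y_{k+1}|\cF_{t_k}].
\]
The first inequality comes from \eqref{scheme} and $k<\kappa$. The second comes from \eqref{orth} and Jensen's inequality. Therefore $v_0^-(x,p)\le\E[Y_0]\le\E[Y_{\kappa\wedge\ell}]$.

If $\kappa<\ell$, then $\sigma^\pi<\tau$ and $Y_\kappa\le F_\kappa(X_\kappa,\bp_{t_\kappa})$. If $\ell\le\kappa$ and $\tau<T$, then $\tau\le\sigma^\pi$ and $Y_\ell\le K_\ell(X_\ell,\bp_\tau)$; for $\ell=N$ this uses $G\le K_N$. In the remaining case $\tau=\sigma^\pi=T$ and $Y_N=G(X_T,\bp_T)$. By \eqref{osc}, replacing $(t_\ell,X_\ell)$ with $(\tau,X_\tau)$ in $K$ costs at most $C\sqrt{|\pi|}$.
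\end{proof}

\subsection{A belief system for the informed player}\label{sec:up}

Choose Borel maps $z_k(x,q)$ that attain the minimum defining $v_k^+(x,q)$. Let $Z^0,\dots,Z^{N-1}$ be independent real Brownian motions on $[0,\infty)$, independent of $B$. We construct beliefs $\bq_k$, starting from $\bq_{-1}=p$, and at most one \emph{signal}.

Suppose that no signal has been given before $t_k$. Put $z=z_k(X_k,\bq_{k-1})$ and $r_k=\sum_iz_i$, and run $r_k+Z^k$ until it reaches $\{0,1\}$. With probability $r_k$ it ends at $1$. In that case the signal is given at $t_k$ and $\bq_k=z/r_k$. Otherwise $\bq_k=(\bq_{k-1}-z)/(1-r_k)$. After the signal the belief stays constant. Let $\tau_0$ be the time of the signal, with $\tau_0=T$ if there is none. Finally draw $\theta$ with conditional law $\bq_{N-1}$ given $B,Z^0,\dots,Z^{N-1}$.

Let $(\cG_s)$ be the augmented filtration generated by $B$ up to time $s$ and by the whole paths $Z^k$ with $t_k\le s$. Conditionally on the whole path $B$, the sequence $(\bq_k)$ is a martingale. So the law of $\theta$ given $B,Z^0,\dots,Z^k$ is $\bq_k$, which is $\cG_{t_k}$-measurable, and its law given $B$ is $p$. Hence $\theta$ and the future increments of $B$ are independent given $\cG_s$. We have obtained a system in $\cP$ whose belief is $\bq_k$ on $[t_k,t_{k+1})$.

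\begin{prop}\label{prop:up}
For every $(\cG_s)$-stopping time $\sigma$,
\[
J^K(\tau_0,\sigma)\le v_0^+(x,p)+C\sqrt{|\pi|}.
\]
\end{prop}

\begin{proof}
For $1\le k\le N$ set
\[
Y_k=K(\tau_0,X_{\tau_0},\bq_{k-1})1_{\tau_0<t_k}+(F_k\vee v_k^+)(X_k,\bq_{k-1})1_{\tau_0\ge t_k}.
\]
By homogeneity and the choice of $z_k$, on $\{\tau_0\ge t_k\}$ we have
\[
\E[Y_{k+1}|\cG_{t_k-}]=v_k^+(X_k,\bq_{k-1})\le Y_k .
\]
In the same way $\E[Y_1]=v_0^+(x,p)$. Thus $Y$ is a supermartingale for $(\cG_{t_k-})_k$. Let $\kappa$ be the first $k$ with $\sigma<t_k$, and $\kappa=N$ if $\sigma=T$. This is a stopping time for that filtration, so $\E[Y_\kappa]\le v_0^+(x,p)$.

If $\tau_0\le\sigma$, the payoff equals $Y_\kappa$. If $\sigma<\tau_0$, the payoff is $F(\sigma,X_\sigma,\bq_{\kappa-1})$, while $\tau_0\ge t_\kappa$ and so $Y_\kappa\ge F_\kappa(X_\kappa,\bq_{\kappa-1})$. Estimate \eqref{osc} concludes the proof.
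\end{proof}

\section{Viscosity solution property}

\begin{prop}\label{prop:conv}
Equation \eqref{pde} has a unique bounded, uniformly continuous solution $U^K$ with terminal value $G$. For grids of $[0,T]$ with $|\pi|\to0$, both schemes \eqref{scheme} converge to $U^K$ locally uniformly.
\end{prop}

\begin{proof}
By Lemma \ref{lem:reg} and the Arzel\`a--Ascoli theorem, every sequence of grids has a subsequence along which $v^\pm\to u^\pm$ locally uniformly. The limits are bounded, uniformly continuous and convex in $p$. They equal $G$ at time $T$, and $u^-\le u^+\le K$. By Proposition \ref{prop:comp} it suffices to show that $u^+$ is a subsolution and $u^-$ a supersolution.

\medskip
\noindent\emph{Step 1: Subsolution property of $u^+$.}
Only the differential inequality needs a proof. Let $\phi$ touch $u^+$ from above at $(\bar t,\bar x,\bar p)$, where $u^+>F$, and freeze $p=\bar p$. We may assume that the contact is strict. After changing $\phi$ away from $(\bar t,\bar x)$ we may also assume that it has bounded derivatives, that $\phi\ge F+c$ for some $c>0$, and that $\phi\ge\sup v^++1$ outside a compact neighbourhood of $(\bar t,\bar x)$.

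Let $v^+-\phi$ attain its maximum $m_\pi$ over $\pi\times\R^d$ at $(t_k,x_\pi)$. Then $(t_k,x_\pi)\to(\bar t,\bar x)$ and $m_\pi\to0$. For fine grids $F_{k+1}\vee v^+_{k+1}\le\phi_{k+1}+m_\pi$. Taking $z=0$ in \eqref{scheme} gives $\phi_k(x_\pi)\le P_k\phi_{k+1}(x_\pi)$. It\^o's formula yields $(\partial_t+\cL)\phi\ge0$ in the limit.

\medskip
\noindent\emph{Step 2: Supersolution property of $u^-$.}
Let $\phi$ touch $u^-$ from below on a face $\Sigma$, at a point where $D^2_p\phi>0$ and $u^-<K$. Localize $\phi$ in the same way. Then $v^--\phi$ has minima $m_\pi\to0$ at points $(t_k,x_\pi,p_\pi)$ that converge to the contact point. Write $v=v^-_k(x_\pi,\cdot)$ and $R=(F_k\vee P_kv^-_{k+1})(x_\pi,\cdot)$, and omit $x_\pi$ from $K_k$. For fine grids $v(p_\pi)<K_k(p_\pi)$, and $v$ is touched from below at $p_\pi$ by a function that is strictly convex near $p_\pi$ in $\Sigma$. So $v$ is not affine on any segment of $\Sigma$ with $p_\pi$ in its interior.

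Let $z$ attain the minimum defining $v(p_\pi)$. Then
\[
v(p_\pi)=K_k(z)+R(p_\pi-z)\ge v(z)+v(p_\pi-z)\ge v(p_\pi).
\]
Hence $v$ is linear on the cone spanned by $z$ and $p_\pi-z$, which lies in the cone over $\Sigma$. This forces $z=rp_\pi$ with $r\in[0,1]$, so that $v(p_\pi)=rK_k(p_\pi)+(1-r)R(p_\pi)$. Since $v\le R$ and $v(p_\pi)<K_k(p_\pi)$, we get $r=0$. Therefore $v^-_k\ge F_k$ and $\phi_k\ge P_k\phi_{k+1}$ at $(x_\pi,p_\pi)$. In the limit $u^-\ge F$ and $(\partial_t+\cL)\phi\le0$.
\end{proof}

\section{Notice and continuous beliefs}

Every grid of $[t,T]$ is part of a grid of $[0,T]$ with the same mesh. Hence $v_0^\pm(x,p)\to U^K(t,x,p)$ for grids starting at $t$. We use Fan's minimax theorem \cite{Fan} in the following form. If the maximizer has a compact convex strategy set on which the payoff is affine and continuous, and the minimizer can mix any two of his strategies, then $\max\inf=\inf\max$.

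\subsection{Proof of Theorem \ref{thm:value}}

We treat the game with notice $\delta$, taking $K=H_\delta$ and $|\pi|\le\delta$. For the original game take $K=H$ and omit the reactions.

\medskip
\noindent\emph{Step 1: Upper value.}
In the system of Section \ref{sec:up}, the probability
\[
\PP[\tau_0=t_k,\theta=i\,|\,B]=\E[1_{\tau_0=t_k}\bq_k^i\,|\,B],\qquad k<N,
\]
is $\cH_{t_k}$-measurable. So there are randomized stopping times $\mu_i$ such that $(B,\theta,\mu_\theta)$ has the law of $(B,\theta,\tau_0)$. Fix a strategy of Player 2 and condition on his lottery. The belief is constant after $\tau_0$. By the Markov property, his reaction therefore yields at most $H_\delta(t_k,X_k,\bq_k)$ given $\cG_{t_k}$, on the event $\{\tau_0=t_k\le\nu\}$. Proposition \ref{prop:up} gives $V_\delta^+\le v_0^+(x,p)+C\sqrt{|\pi|}$.

\medskip
\noindent\emph{Step 2: Lower value.}
Say that a notice lies in cell $k$ if rounding it up to the grid gives $t_k$. For $k<N$ let $\bar t_k$ be the last grid point not exceeding $t_k+\delta-|\pi|$. For every $s$ in cell $k$ we have $t_k\le\bar t_k\le s^\delta\le\bar t_k+2|\pi|$.

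Let $\mathcal Z$ be the set of families of nonnegative random variables $\zeta_j$ and $\eta_{kj}$, where $0\le j\le N$ for $\zeta_j$ and $t_k\le t_j\le\bar t_k$ for $\eta_{kj}$. We require that $\zeta_j$ and $\eta_{kj}$ are $\cH_{t_j}$-measurable and that
\[
\sum_j\zeta_j=1,\qquad \sum_j\eta_{kj}\le1-\sum_{j<k}\zeta_j .
\]
Each such family describes a strategy of Player 2. Given $B$, he chooses $\nu=t_j$ with probability $\zeta_j$. Given also $\nu\ge t_k$, he answers a notice in cell $k$ by stopping at $t_j$ with probability $\eta_{kj}/(1-\sum_{l<k}\zeta_l)$. He ignores a notice in cell $N$. The set $\mathcal Z$ is convex and weakly compact in $L^2$, and the payoff against a fixed $\mu$ is affine and weakly continuous on it. By Fan's theorem it suffices to find a good reply in $\mathcal Z$ to each $\mu$.

Let $\tau$ be $\mu_\theta$ rounded up to the grid. The filtration generated by $B$ and $1_{\tau\le s}$ defines a system in $\cP$, because $\theta$ and the lottery of Player 1 are independent of $B$. Its belief is constant after $\tau$. On each of the events $\{\tau>t_k\}$ and $\{\tau=t_k\}$, the belief $\bp_{t_k}$ coincides with an $\cH_{t_k}$-measurable vector. Hence $\mathcal Z$ contains the following reply. Before $\tau$, Player 2 follows $\sigma^\pi$. If $\tau=t_k<T$, he uses an optimal grid-valued stopping rule for the problem $\Phi(t_k,X_k,\bp_{t_k};\bar t_k)$.

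By \eqref{osc} and the regularity of $\Phi$, this reaction is worth $H_\delta(\tau,X_\tau,\bp_\tau)$ up to an expected error $C\sqrt{|\pi|}$. A notice in cell $N$ pays $h(T,X_T)\ge g(X_T)$; in the original game the same holds up to an expected error $C\sqrt{|\pi|}$. So the reply earns at least $J^K(\tau,\sigma^\pi)-C\sqrt{|\pi|}$. Proposition \ref{prop:low} gives $V_\delta^-\ge v_0^-(x,p)-C\sqrt{|\pi|}$.

\medskip
Letting $|\pi|\to0$ identifies the values. By \eqref{Hd} the schemes for $H_\delta$ and $\bar H$ differ by at most $C\sqrt\delta$, and so do their limits. \qed

\subsection{Lower bounds}\label{sec:lower}

Propositions \ref{prop:low} and \ref{prop:up} with $K=H$ give $W^\pm(\cP)=V$.

Now fix a system in $\cP^c$. If $F\ge H$ at $(t,x,p)$, then $\sigma=t$ guarantees $H(t,x,p)$. Otherwise let $\rho$ be the first time at which $F\ge H$ at $(s,X_s,\bp_s)$, with $\rho=T$ if there is none. By continuity,
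\begin{equation}\label{nocross}
F\le H\text{ along the path on }[t,\rho],\quad\text{with equality at $\rho$ if }\rho<T .
\end{equation}
It follows that for all $\tau$ and $\sigma$,
\begin{equation}\label{swap}
J^H(\tau,\sigma\wedge\rho)=J^{\bar H}(\tau\wedge\rho,\sigma).
\end{equation}
Indeed, both games end at $\tau\wedge\sigma\wedge\rho$, and $H=\bar H$ up to that time. They differ in who stops only if $\rho<\tau$ and $\rho\le\sigma$, and then $F=\bar H$ at $\rho$. Apply \eqref{swap} to the rule $\sigma^\pi$ for $K=\bar H$. Proposition \ref{prop:low} gives
\begin{equation}\label{contlow}
W^-(\cP^c)\ge\bar V\wedge H .
\end{equation}

Suppose next that $f\le h$ or $f\ge h$ at each point, and fix any system in $\cP$. If $f\ge h$ at $(t,x)$, then $\sigma=t$ guarantees $H(t,x,p)$. Otherwise let $\rho$ be the first time at which $f\ge h$ at $(s,X_s)$, or $T$. Before $\rho$ we have $f\le h$, so \eqref{nocross} holds whether or not $\bp$ is continuous. In this case we therefore have
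\begin{equation}\label{agree}
V=W^-(\cP)\ge\bar V\wedge H .
\end{equation}

\subsection{Revealing at bounded speed}

Take the construction of Section \ref{sec:up} with $K=\bar H$. Instead of revealing $Z^k$ at once, we put the paths $Z^k$ in a queue and reveal them one after the other at the permitted speed.

Let $E_k$ be the time that $r_k+Z^k$ needs to reach $\{0,1\}$. Let $\xi_k\in\R^I$ be the value of $\bq_k$ with a signal minus its value without one. We set $\xi_k=0$ and $E_k=0$ if $r_k\in\{0,1\}$ or if the signal was given earlier. Then $\bq_k=\bq_{k-1}+\xi_kZ^k_{E_k}$. Define durations and starting times by
\[
\Lambda_k=|\xi_k|^2E_k/n,\qquad s_0=t_0,\qquad s_{k+1}=t_{k+1}\vee(s_k+\Lambda_k),
\]
where $|\cdot|$ is the Euclidean norm. Define a continuous process on $[t,\infty)$ by
\[
\bp_s=\bq_{k-1}+\xi_kZ^k_{n(s-s_k)/|\xi_k|^2}\qquad\text{for }s_k\le s\le s_k+\Lambda_k,\ \xi_k\ne0,
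\]
and let it start at $p$ and be constant outside these intervals. Let $(\cF_s)$ be the usual augmentation of the filtration that observes $B$ and $\bp$, and that learns at time $s_k+\Lambda_k$ that step $k$ is complete and whether it produced the signal. Since $s_k\ge t_k$, we have $\cF_s\subset\cG_s$.

Conditionally on the whole path $B$, the process $\bp$ is a bounded martingale for this filtration, being a concatenation of stopped Brownian motions. Its limit is $\bq_{N-1}$. Hence $\bp_s=\E[e_\theta|\cF_s]$, and on $[t,T]$ we have a system in $\cP^n$.

The total duration $\Lambda=\sum_k\Lambda_k$ is $\cG_{\tau_0}$-measurable. Since $\E[E_k|\cG_{t_k-}]=\E[(Z^k_{E_k})^2|\cG_{t_k-}]$,
\begin{equation}\label{queue}
\E[\Lambda]=\frac1n\sum_k\E|\bq_k-\bq_{k-1}|^2=\frac1n\big(\E|\bq_{N-1}|^2-|p|^2\big)\le\frac1n .
\end{equation}
This bound does not depend on the grid.

Let Player 1 stop when the signal becomes public. That is, $\tau=(s_k+\Lambda_k)\wedge T$ if $\tau_0=t_k<T$, and $\tau=T$ if $\tau_0=T$. By induction $s_k+\Lambda_k\le t_k+\sum_{j\le k}\Lambda_j$, so $\tau_0\le\tau\le\tau_0+\Lambda$.

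Let $\sigma$ be an $(\cF_s)$-stopping time. Both $\tau$ and $\sigma$ are also $(\cG_s)$-stopping times, so we may compute $\E[\Pi_\theta(\tau,\sigma)]$ with the beliefs $\bq_k$. Outside the event $A=\{\tau_0\le\sigma,\ \tau_0<T\}$ we have $\Pi_\theta(\tau,\sigma)=\Pi_\theta(\tau_0,\sigma)$. On $A$ the game ends at $\rho=\tau\wedge\sigma\in[\tau_0,\tau_0+\Lambda]$. Whoever stops, the conditional payoff is at most $\bar H(\rho,X_\rho,\bq_{N-1})$. By Proposition \ref{prop:up},
\begin{align*}
\E[\Pi_\theta(\tau,\sigma)]\le{}& v_0^+(x,p)+C\sqrt{|\pi|}\\
&+\E\big[1_A\big(\bar H(\rho,X_\rho,\bq_{N-1})-\bar H(\tau_0,X_{\tau_0},\bq_{N-1})\big)\big].
\end{align*}
By \eqref{osc} and \eqref{queue} the last term is at most $C/\sqrt n$. If the payoffs are ordered and $h$ is smooth, then $\bar H=H$, and It\^o's formula bounds the term by $n^{-1}\max_i\sup((\partial_t+\cL)h_i)^+$.

Now let $|\pi|\to0$. Stopping at once shows in addition that $W^+(\cP^n)\le H$. Together with \eqref{contlow} and $\cP^n\subset\cP^c$, this proves the two estimates of Theorem \ref{thm:speed}.

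Letting $n\to\infty$ gives $W^\pm(\cP^c)=\bar V\wedge H$. Where $F\le H$ this equals $\bar V$, because $\bar V\le\bar H$. The last claim of Theorem \ref{thm:cont} follows from \eqref{agree} and $\cP^c\subset\cP$. This completes the proof of Theorem \ref{thm:cont}.

\subsection{Sharpness}

Let $d=1$, $X=B$, $(t,x)=(0,0)$, $T=1$ and $p=(\frac12,\frac12)$. Take
\[
f=(0,0),\qquad h=(\psi,1),\qquad g=(\psi(1,\cdot),0),
\]
where either $\psi(s,x)=s$ or $\psi(s,x)=s+1-e^{-|x|}$. These payoffs are ordered and nonnegative. The value is $0$, since Player 1 can stop at once in scenario 1 and wait in scenario 2.

Fix a system in $\cP^c$ and a time $s\in(0,1)$, and let $A=\{\sup_{r\le s}|\bp^1_r-\frac12|\le\frac14\}$. In both cases $\psi(r,B_r)$ is a submartingale for $(\cF_r\vee\sigma(\theta))$, by the It\^o--Tanaka formula. So for every $\tau$,
\[
J^H(\tau,T)\ge\E\big[1_{\tau\le s}\,\bp^2_\tau+1_{\tau>s}\,\bp^1_s\,\psi(s,B_s)\big]\ge\tfrac14\E\big[1_A\,(1\wedge\psi(s,B_s))\big].
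\]
By continuity of $\bp$ the right-hand side is positive for small $s$. Hence no system in $\cP^c$ is optimal.

For a system in $\cP^n$ take $s=1/(64n)$. Doob's inequality gives $\PP[A]\ge\frac34$. For the first choice of $\psi$ the lower bound is therefore at least $c/n$, with $c>0$. For the second it is at least $c/\sqrt n$, because $\PP[|B_s|\ge\sqrt s/2]>\frac12$. This completes the proof of Theorem \ref{thm:speed}.

\section{Undetectable foresight}

In this section the payoffs are ordered, and we prove Theorem \ref{thm:fore}.

\subsection{Value and representation}

Fix a grid $\pi$ of $[t,T]$, and let a prime denote rounding up to $\pi$. Put
\[
\omega_\pi=|\pi|+\sup_{|s-r|\le|\pi|}|X_s-X_r|,
\]
so that $\E[\omega_\pi]\to0$ as $|\pi|\to0$. For arbitrary times $\tau,\sigma$ we have, path by path,
\begin{equation}\label{round}
\Pi_i(\tau',\sigma)\le\Pi_i(\tau,\sigma')+C\omega_\pi .
\end{equation}
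Indeed, the two games end within $|\pi|$ of each other. If they pay different functions, then either the left side pays $f_i$, or it pays $g_i$ and the right side pays $h_i$. Both cases are covered by $f\le h$ and $f(T,\cdot)\le g\le h(T,\cdot)$.

Rounding up and mixing both preserve undetectability. Restrict Player 2 to grid-valued strategies, described by the variables $\zeta_j$ of Section 7.1. Fan's theorem and \eqref{round} give
\[
V_*^-\ge\inf_\mu\max_\zeta\E[\Pi_\theta(\mu_\theta,\nu)]\ge\inf_\mu\sup_\nu\E[\Pi_\theta(\mu'_\theta,\nu)]-C\E[\omega_\pi]\ge V_*^+-C\E[\omega_\pi].
\]
So the value $V_*$ exists.

Let $\mu$ be undetectable, let $\tau=\mu_\theta$, and let $(\cF_s)$ be the usual augmentation of the filtration generated by $B$ and $1_{\tau\le s}$. Undetectability says that the increments of $B$ after $s$ are independent of $\cH_s\vee\sigma(1_{\tau\le r},r\le s)$. Thus we have a system in $\cP^*$. Let $\sigma$ be an $(\cF_s)$-stopping time. For each rational $s$ there is $A_s\in\cH_s$ that coincides with $\{\sigma<s\}$ on $\{\tau>s\}$. The $(\cH_s)$-stopping time $\tilde\sigma=\inf\{s:A_s\text{ occurs}\}\wedge T$ satisfies $\tilde\sigma\wedge\tau=\sigma\wedge\tau$, and so it gives the same payoff. Hence $W^+(\cP^*)\le V_*$.

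Conversely, take a system in $\cP^*$ and a stopping time $\tau$. Since $B$ is an $(\cF_s)$-Brownian motion, $\PP[\tau\le s|B]$ is $\cH_s$-measurable. Since $\theta$ is independent of $B$, the conditional laws of $\tau$ given $B$ and $\theta=i$ define an undetectable strategy with the same law of $(B,\theta,\tau)$. Hence $\inf_\tau\sup_\sigma J^H\ge V_*$.

By the theorem of Lepeltier and Maingueneau \cite{LM}, a Dynkin game with bounded, adapted, right-continuous payoff processes that are ordered and agree at the horizon has a value in stopping times. It applies to $F$ and $H$ along $(s,X_s,\bp_s)$, once both are replaced by $G$ at time $T$. Therefore $W^-(\cP^*)\ge V_*$, which proves (i).

\subsection{The effect of an irrelevant scenario}

With the prior $p^\varepsilon$ every expected payoff is $\varepsilon$ times the payoff of $(\mu_1,\dots,\mu_I)$ under $p$. This gives $V(t,x,p^\varepsilon)=\varepsilon V(t,x,p)$ and $V_*(t,x,p^\varepsilon)\ge\varepsilon V_{\rm pr}(t,x,p)$.

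Let $\mu$ be any strategy with foresight, let the grid have $N+1$ points, and let $\varepsilon\le1/(N+1)$. In the scenarios $i\ge1$ let Player 1 use $\mu_i'$. In scenario $0$ let him stop at $t_k$ with conditional probability
\[
\frac1{1-\varepsilon}\Big(\frac1{N+1}-\varepsilon\sum_{i=1}^Ip_i\,\PP[\mu_i'=t_k\,|\,B]\Big)
\]
given $B$. These numbers are nonnegative and sum to one. The overall stopping time is uniform on the grid and independent of $B$, so the strategy is undetectable. By \eqref{round},
\[
V_*(t,x,p^\varepsilon)/\varepsilon\le V_{\rm pr}(t,x,p)+C\E[\omega_\pi].
\]
This proves (ii).

\subsection{An example on the canonical space}

Let $d=1$, $X=B$, $(t,x)=(0,0)$ and $p=(\frac12,\frac12)$. Take
\[
f_1=f_2=-1,\qquad h_1=-h_2=e^{(s-T)/2}\sin x,\qquad g_1=-g_2=\sin x .
\]
The payoffs are ordered, and the processes $h_i(s,B_s)$ are martingales starting at $0$. Player 2 secures $0$ by waiting, and Player 1 pays $0$ by stopping at once. So $V=0$.

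Let $A=\{\sin B_T>0\}$ and
\[
S=(\{\theta=1\}\cap A)\cup(\{\theta=2\}\cap A^c).
\]
Then $\PP[S|B]=\frac12$, so $B$ is a Brownian motion for $\cF_s=\cH_s\vee\sigma(S)$. With $u(s,x)=\PP[A|B_s=x]$, the belief $\bp^1_s$ equals $u(s,B_s)$ on $S$ and $1-u(s,B_s)$ on $S^c$. In particular $\bp_T=e_\theta$, which is independent of $B$.

For $0<s<T$ the function $u(s,\cdot)$ is analytic and not constant, so $u(s,B_s)\ne\frac12$ almost surely. Hence $S$ can be read off from $(B_s,\bp_s)$ for every small $s>0$. It follows that $(\cF_s)$ is the right-continuous augmented filtration of $(B,\bp)$. The law of $(\bp,B)$ thus satisfies \cite[Definition 6.1]{G}.

Let $\tau=0$ on $S$ and $\tau=T$ on $S^c$. On $S$ the payoff is $0$. On $S^c$ it is either $-1$ or $g_\theta(B_T)=-|\sin B_T|$. Therefore
\[
\sup_\sigma J^H(\tau,\sigma)\le-\tfrac12\E|\sin B_T|<0=V .
\]
This proves (iii). The property that fails here is \eqref{orth}: once $\theta$ is known, the decision to stop at time $0$ reveals the sign of $\sin B_T$.

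\section{Appendix: Comparison}

We prove Proposition \ref{prop:comp}. The argument adapts those of Cardaliaguet \cite{Ca} and of \cite[Section 9]{G}, and it uses no order between $F$ and $K$.

Suppose that the claim fails. Choose a minimal face $\Sigma$ such that
\[
M=\sup_{[0,T]\times\R^d\times\Sigma}(w_1-w_2)>0 .
\]
Then $w_1\le w_2$ on the relative boundary of $\Sigma$ and at time $T$. For $z=(t,x,p)$ and $z'=(s,y,q)$ with $p,q\in\Sigma$ and $t>0$, maximize
\[
w_1(z)-w_2(z')-\frac{|z-z'|^2}{2\varepsilon}-\alpha|x|^2-\frac\eta t+\eta|q|^2 .
\]
Fix $\eta\in(0,M/4)$ so small that the maximum is at least $M/2$ for all small $\alpha>0$ and all $\varepsilon>0$. At a maximum point,
\begin{equation}\label{gap}
w_1(z)-w_2(z')\ge M/4 .
\end{equation}
The terms $\alpha|x|^2$ and $\eta/t$ are bounded uniformly in $\alpha$ and $\varepsilon$, and $|z-z'|^2/\varepsilon\to0$ as $\varepsilon\to0$. By \eqref{gap} and uniform continuity, for small $\varepsilon$ both times lie in $(0,T)$ and both beliefs lie in the relative interior of $\Sigma$.

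Apply \cite[Theorem 3.2]{CIL} to $w_1-\alpha|x|^2-\eta/t$ and $w_2-\eta|q|^2$. It provides a limiting superjet of the first at $z$ and a limiting subjet of the second at $z'$. Their common gradient is $(z-z')/\varepsilon$, and their Hessians $A_1,A_2$ satisfy
\begin{equation}\label{ishii}
\langle A_1\xi,\xi\rangle-\langle A_2\xi',\xi'\rangle\le\frac3\varepsilon|\xi-\xi'|^2\qquad\text{for all }\xi,\xi'.
\end{equation}
The conditions of Definition \ref{def:visc} extend to limiting jets, because their hypotheses are open and their conclusions are closed.

By the subsolution property the $p$-block of $A_1$ is nonnegative, and \eqref{ishii} gives $A_2\ge A_1$. The $p$-block of the corresponding Hessian of $w_2$ is thus at least $2\eta$ times the identity. For small $\varepsilon$, \eqref{gap} and $w_1(z)\le K(z)$ give $w_2(z')<K(z')$. So the supersolution property applies, and it gives $w_2(z')\ge F(z')$. By \eqref{gap} again, $w_1(z)>F(z)$.

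Both differential inequalities are therefore available. We subtract them and use \eqref{ishii} with the columns of $a(t,x)$ and $a(s,y)$. Since $a$ and $b$ are bounded and Lipschitz, we obtain
\[
\frac{\eta}{T^2}\le C\Big(\frac{|z-z'|^2}{\varepsilon}+\alpha(1+|x|)\Big).
\]
The right-hand side vanishes as $\varepsilon\to0$ and then $\alpha\to0$, because $\alpha|x|^2$ is bounded. This is a contradiction. \qed

\begin{thebibliography}{99}

\bibitem{AM} R.~J. Aumann and M.~B. Maschler, \emph{Repeated Games with Incomplete Information}, MIT Press, 1995.

\bibitem{Back} K.~Back, Insider trading in continuous time, \emph{Rev. Financ. Stud.} 5 (1992).

\bibitem{BFR} \v L.~Ba\v nas, G.~Ferrari and T.~A. Randrianasolo, Numerical approximation of Dynkin games with asymmetric information, \emph{SIAM J. Control Optim.} 63 (2025).

\bibitem{BS} G.~Barles and P.~E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, \emph{Asymptotic Anal.} 4 (1991).

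\bibitem{Ca} P.~Cardaliaguet, A double obstacle problem arising in differential game theory, \emph{J. Math. Anal. Appl.} 360 (2009).

\bibitem{CR} P.~Cardaliaguet and C.~Rainer, On a continuous-time game with incomplete information, \emph{Math. Oper. Res.} 34 (2009).

\bibitem{CL} S.~Christensen and K.~Lindensj\"o, General Markovian randomized equilibrium existence and construction in zero-sum Dynkin games for diffusions, arXiv:2412.09087.

\bibitem{CIL} M.~G. Crandall, H.~Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992).

\bibitem{DHP} T.~De Angelis, D.~Hobson and J.~Palczewski, Perfect Bayesian equilibrium in a zero-sum stopping game with asymmetric foresight, arXiv:2611.37163.

\bibitem{DMP} T.~De Angelis, N.~Merkulov and J.~Palczewski, On the value of non-Markovian Dynkin games with partial and asymmetric information, \emph{Ann. Appl. Probab.} 32 (2022).

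\bibitem{DPS} T.~De Angelis, J.~Palczewski and J.~Smith, Martingale theory for Dynkin games with asymmetric information, arXiv:2510.15616.

\bibitem{Fan} K.~Fan, Minimax theorems, \emph{Proc. Nat. Acad. Sci. U.S.A.} 39 (1953).

\bibitem{GR} F.~Gensbittel and C.~Rainer, A probabilistic representation for the value of zero-sum differential games with incomplete information on both sides, \emph{SIAM J. Control Optim.} 55 (2017).

\bibitem{G2} C.~Gr\"un, A probabilistic-numerical approximation for an obstacle problem arising in game theory, \emph{Appl. Math. Optim.} 66 (2012).

\bibitem{G} C.~Gr\"un, On Dynkin games with incomplete information, \emph{SIAM J. Control Optim.} 51 (2013); arXiv:1207.2320.

\bibitem{HR} M.~Harris and A.~Raviv, A sequential signalling model of convertible debt call policy, \emph{J. Finance} 40 (1985).

\bibitem{La} R.~Laraki, On the regularity of the convexification operator on a compact set, \emph{J. Convex Anal.} 11 (2004).

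\bibitem{LS} R.~Laraki and E.~Solan, The value of zero-sum stopping games in continuous time, \emph{SIAM J. Control Optim.} 43 (2005).

\bibitem{LM} J.-P. Lepeltier and M.~A. Maingueneau, Le jeu de Dynkin en th\'eorie g\'en\'erale sans l'hypoth\`ese de Mokobodski, \emph{Stochastics} 13 (1984).

\bibitem{SS} M.~S\^irbu and S.~E. Shreve, A two-person game for pricing convertible bonds, \emph{SIAM J. Control Optim.} 45 (2006).

\bibitem{TV} N.~Touzi and N.~Vieille, Continuous-time Dynkin games with mixed strategies, \emph{SIAM J. Control Optim.} 41 (2002).

\end{thebibliography}

\end{document}
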